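\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\CI}{\mathfrak W_{\mathrm{CI}}}
\newcommand{\CO}{\mathfrak W_{\mathrm{CO}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Receive Diversity against a State-Constrained Jammer: Sharp Thresholds for Nonsingular Channels over Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender transmits one of $L$ symbols over $K$ conditionally independent branches, and a jammer selects one of $N$ states common to all branches. For binary symmetric branches with two states, Arendt, N\"otzel and Boche showed that three branches prevent symmetrizability outside an explicit exceptional set, and they asked for an extension to larger alphabets. We treat all $L,N\geq2$. When every channel matrix has rank $L$, the threshold is
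$K^*=N+\lfloor (N-1)/(L-1)\rfloor$ in the following sense. If $L>N$, then $N$ branches always give positive deterministic capacity. If $L=N$, then $N+1$ branches leave only those symmetrizers that come from exact coincidences of output distributions. If $L<N$, then $K^*$ branches give positive capacity provided that any two inputs, under any two states, have different output distributions in at least $N-1$ branches. In each case there are $K^*-1$ branches that meet the other hypotheses and have zero capacity even with common randomness. If $L>N$ and the matrices are only known to have distinct columns, the exact threshold is $2N-1$. If the branches can be fed separately and no matrix has rank one, it is $N$.
\end{abstract}
{\smallskip\bf Keywords:} arbitrarily varying channel, receive diversity, symmetrizability, product tensors, super-activation.

\section{Introduction}
Vehicles that share a frequency band without central coordination receive interference whose statistics they do not know. The Arbitrarily Varying Channel (AVC) of Blackwell, Breiman and Thomasian \cite{BBT} models this by a jammer who chooses the channel state anew for each symbol. The deterministic capacity of an AVC under the average error criterion is either zero or equal to the capacity with Common Randomness (CR) \cite{Ahl}. It is zero exactly when the AVC is symmetrizable, that is, when the jammer can imitate the sender \cite{Eri,CN}. A designer who has no shared randomness must therefore rule out symmetrizability.

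Arendt, N\"otzel and Boche \cite{ANB,ANBj} proposed to do so with several receive antennas or carrier frequencies, all exposed to the same jammer state. They call such a jammer identical state-constrained (i.s.c.). Their main theorem \cite[Theorem~1]{ANB} concerns three binary symmetric AVCs (AVBSCs) with two states. Suppose that in each branch the two states are distinct and have positive capacity. Then the composite channel is not symmetrizable, unless the second state is the flipped first state in every branch. They left open the case of larger alphabets, as well as the general case of two AVBSCs. A later paper \cite{ANBb} treats $K$ copies of one AVC with $L$ inputs, $N$ states and output alphabet $\cY$, assuming that all $LN$ output distributions are distinct. It shows that $K\geq LN(|\cY|-1)$ gives positive capacity, even under the maximal error criterion. Tests for the symmetrizability of a given AVC, and its frequency among random AVCs, are studied in \cite{SN}.

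Further sufficient conditions follow from the identifiability of mixtures of product distributions, which enters \cite{ANB} through dependent component analysis \cite{NS}. Suppose that for each input the $N$ states give distinct output distributions in every branch. Then Kruskal's theorem \cite{Kru,SB} shows that $2N-1$ branches leave only symmetrizers that come from exact coincidences of output distributions. The number $2N-1$ is optimal for identifiability \cite{TMM}. Three branches suffice if these $N$ distributions are linearly independent \cite{Kru,AMR}. Both arguments compare two inputs at a time, and both require the jammer's states to look different at every antenna.

Here we assume nothing about how the states differ, and we use the symmetrizability equations of all inputs together. Our basic hypothesis is that each channel matrix has rank $L$, which for a binary symmetric channel means positive capacity. The results are as follows.
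\begin{enumerate}
\item For $L>N$, any $N$ such branches are non-symmetrizable, with no exceptional set.
\item For $L=N$, any $N+1$ such branches can be symmetrized only through exact coincidences. The case $L=N=2$ contains the main theorem of \cite{ANB}.
\item For $L<N$, any $N+\lfloor(N-1)/(L-1)\rfloor$ such branches are non-symmetrizable if different inputs, under any two states, are distinguished by at least $N-1$ branches.
\item Each of these three numbers of branches is optimal, for every $L$ and $N$ in its range.
\end{enumerate}
We also find the exact threshold for matrices with merely distinct columns when $L>N$, and for separately fed branches whose matrices have rank at least two. The case of two AVBSCs is settled as well.

Our main external tool is the splitting theorem of Lovitz and Petrov \cite{LP}. The idea of cutting a vanishing sum of product tensors into connected pieces is theirs. The new step is to cut all symmetrizability equations simultaneously and to count the linear relations that survive in each piece.

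{\bf Outline of the paper.} Section~\ref{sec:model} describes the channels, and Section~\ref{sec:codes} recalls codes, capacities and symmetrizability. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:disc} lists what remains open.

\section{System Model and Basic Channel Models}\label{sec:model}
All alphabets are finite, and $[K]:=\{1,\ldots,K\}$. The set $\cP(\cX)$ of probability distributions on $\cX$ is regarded as a subset of $\mathbb R^{\cX}$, with point masses $\delta_x$. A channel $W\in\cC(\cX,\cY)$ is a matrix whose columns $W\delta_x$ lie in $\cP(\cY)$. An AVC is a family $(W_s)_{s\in\cS}$ of channels. Throughout,
\[
L:=|\cX|\geq2,\qquad N:=|\cS|\geq2 .
\]

\begin{definition}[I.s.c.\ composite AVCs \cite{ANB}]
Let $K$ AVCs $\mathcal W_i=(W_{i,s})_{s\in\cS}$ with $W_{i,s}\in\cC(\cX,\cY_i)$ be given. We call them branches. The composite independent AVC $\CI$ has input alphabet $\cX$ and state set $\cS$. On input $x$ in state $s$ its output distribution is
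\[
v(x,s):=\bigotimes_{i=1}^K v_i(x,s),\qquad v_i(x,s):=W_{i,s}\delta_x .
\]
The composite orthogonal AVC is $\CO:=(\bigotimes_{i=1}^KW_{i,s})_{s\in\cS}$. There the sender chooses one symbol per branch, and the branches may have different input alphabets.
\end{definition}

\begin{definition}[Nonsingular and input-separating branches]
Branch $i$ is nonsingular if $\rank W_{i,s}=L$ for all $s$. It is input-separating if the columns of $W_{i,s}$ are pairwise distinct for all $s$.
\end{definition}

For $L=2$ the two notions agree. We picture $\cX\times\cS$ as an array of \emph{cells}, with one \emph{row} per input and one \emph{column} per state.

\begin{definition}[Cross distance]
The distance $d(e,e')$ of two cells is the number of branches $i$ with $v_i(e)\neq v_i(e')$. The cross distance of $\CI$ is
\[
\Delta:=\min_{x\neq x'}\ \min_{s,s'\in\cS}\ d\big((x,s),(x',s')\big).
\]
\end{definition}

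\begin{remark}
Different states may act identically on a branch. Our results therefore also cover the local state constraints $\cS\subset\cS_1\times\ldots\times\cS_K$ of \cite{ANB}, with $N$ the number of admissible tuples.
\end{remark}

\section{Code Concepts and Performance Measures}\label{sec:codes}
A deterministic code of block length $n$ consists of codewords and disjoint decoding sets. Its error is the average over messages of the probability of wrong decoding, maximized over all state sequences. In a CR-assisted code, sender and receiver select the code by a shared random variable that the jammer does not see. The suprema of the rates achievable with vanishing error are denoted by $C_d$ and $C_r$. There are no power constraints.

\begin{definition}[Symmetrizability]
A channel $U\in\cC(\cX,\cS)$ with entries $u(s|x)$ is a symmetrizer of the AVC $(W_s)_{s\in\cS}$ if
\begin{equation}\label{eq:sym}
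\sum_{s}u(s|x')W_s\delta_x=\sum_su(s|x)W_s\delta_{x'}\qquad\text{for all }x,x'\in\cX .
\end{equation}
The AVC is symmetrizable if it has a symmetrizer.
\end{definition}

We use two classical facts. By \cite{BBT},
\begin{equation}\label{eq:cap}
C_r=\max_{p\in\cP(\cX)}\min_{q\in\cP(\cS)}I\Big(p;\sum_sq(s)W_s\Big).
\end{equation}
By \cite{Ahl,Eri,CN}, $C_d=0$ if the AVC is symmetrizable, and $C_d=C_r>0$ otherwise. In particular, if some mixture $\sum_sq(s)W_s$ has identical columns, then $C_r=0$ and $u(\cdot|x):=q$ is a symmetrizer.

\begin{definition}[Trivial symmetrizer]
Let $I\subset[K]$ and $v_I(x,s):=(v_i(x,s))_{i\in I}$. We call $U$ trivial on $I$ if, for all $x,x'$ and every tuple $p$ of distributions,
\begin{equation}\label{eq:triv}
\sum_{s:\,v_I(x,s)=p}u(s|x')=\sum_{s:\,v_I(x',s)=p}u(s|x).
\end{equation}
We call $U$ trivial if it is trivial on $[K]$.
\end{definition}

A trivial $U$ symmetrizes $\CI$, and it would do so even if the receiver were told the output distribution of every branch. It can exist only if $\Delta=0$. For instance, let $\cX=\cS=\cY_i=\mathbb Z_L$ and let branch $i$ output $x+s+Z_i$ with independent noise $Z_i$. Then $U=Id$ is trivial for every $K$.

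\begin{definition}[Super-activation]
A composite AVC shows super-activation if its capacity is positive while each branch has capacity zero.
\end{definition}

\section{Main Results}\label{sec:main}
\subsection{Symmetrizability of the i.s.c.\ Composite Independent AVC}\label{sub:ind}
Set
\[
K^*:=N+\Big\lfloor\frac{N-1}{L-1}\Big\rfloor ,
\]
which is the least integer $K$ with $K(L-1)>L(N-1)$.

\begin{theorem}[Diversity threshold for nonsingular branches]\label{thm:main}
Let $\CI$ consist of $K\geq K^*$ nonsingular branches.
\begin{enumerate}
\item If $L>N$, so that $K^*=N$, then $\CI$ is not symmetrizable.
\item If $L=N$, so that $K^*=N+1$, then every symmetrizer of $\CI$ is trivial. In particular, $\CI$ is not symmetrizable if $\Delta\geq1$.
\item If $L<N$ and $\Delta\geq N-1$, then $\CI$ is not symmetrizable.
\item If $L<N$ and $K>L(N-L+1)$, then, whatever the value of $\Delta$, every symmetrizer is trivial on some set of at least $K-L(N-L)$ branches.
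\end{enumerate}
\end{theorem}

\begin{remark}
Let $L=N=2$, so that $K^*=3$, and let $W_{i,s}$ be binary symmetric with crossover probability $1-w_{i,s}$. Nonsingularity means $w_{i,s}\neq1/2$. Given this, $\Delta=0$ holds exactly when $w_{i,1}=1-w_{i,2}$ for all $i$. Thus part 2) contains \cite[Theorem~1]{ANB}. It also shows that the hypothesis $w_{i,1}\neq w_{i,2}$ made there can be dropped, and that the channels need be neither symmetric nor binary at the output.
\end{remark}

\begin{theorem}[Optimality]\label{thm:opt}
Let $L,N\geq2$.
\begin{enumerate}
\item For every $1\leq K<K^*$ there are $K$ nonsingular branches with $\cY_i=\cX$ such that $\Delta=K$ and $C_r(\CI)=0$. In each branch the $N$ channel matrices are pairwise distinct.
\item If $L\leq N$, then for every $K\geq N$ there are $K$ nonsingular branches such that $\CI$ is symmetrizable and $\Delta\geq2\lfloor N/L\rfloor-2$. For $L=2$ one can have $\Delta=N-2$.
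\end{enumerate}
\end{theorem}

\begin{remark}
For $K=K^*-1$ the channel in part 1) has $\Delta\geq N-1\geq1$. Hence $K^*$ cannot be lowered in any of the parts 1)--3) of Theorem~\ref{thm:main}. By part 2), no number of branches removes all exceptions when $L\leq N$, and the condition $\Delta\geq N-1$ is optimal for binary inputs.
\end{remark}

\begin{example}
For a jammer with $N=8$ states, $K^*$ takes the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$L$&$2$&$3$&$4$&$5,\ldots,8$&$\geq9$\\\hline
$K^*$&$15$&$11$&$10$&$9$&$8$
\end{tabular}
\end{center}
The identifiability bound $2N-1$ equals $15$ for every $L$.
\end{example}

Nonsingularity requires $|\cY_i|\geq L$. The next theorem allows output alphabets of any size.

\begin{theorem}[Diversity threshold for input-separating branches]\label{thm:sep}
Let $L,N\geq2$.
\begin{enumerate}
\item Let $\CI$ consist of $K\geq2N-1$ input-separating branches. If $\Delta>2(N-L)/(L-1)$, then $\CI$ is not symmetrizable. The condition on $\Delta$ holds automatically when $L>N$.
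\item For every $1\leq K\leq2N-2$ there are $K$ input-separating branches with binary outputs such that $\Delta=K$ and $C_r(\CI)=0$.
\end{enumerate}
\end{theorem}

Thus, for $L>N$, weakening full rank to distinct columns raises the threshold from exactly $N$ to exactly $2N-1$. The following elementary criterion answers the question about two AVBSCs in \cite{ANB}.

\begin{proposition}[Two AVBSCs]\label{prop:two}
Let $K=2$, let both branches be AVBSCs with $N$ states, and put $a_s:=(2w_{1,s}-1,\,2w_{2,s}-1)\in\mathbb R^2$. Then $\CI$ is symmetrizable if and only if the origin lies in the convex hull of $\{a_s\}_{s\in\cS}$. In that case $C_r(\CI)=0$.
\end{proposition}

\subsection{The Composite Orthogonal AVC, Capacities and Super-Activation}\label{sub:orth}
When the sender can feed the branches separately, it is enough that no channel matrix has zero capacity.

\begin{theorem}[Diversity threshold for separately fed branches]\label{thm:orth}
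Let $N\geq2$.
\begin{enumerate}
\item If $K\geq N$ and $\rank W_{i,s}\geq2$ for all $i$ and $s$, then $\CO$ is not symmetrizable.
\item For every $L\geq2$ and $1\leq K<N$ there are $K$ nonsingular branches, consisting of $L$-ary symmetric channels, with $C_r(\CO)=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For two-state AVBSCs with $w_{i,s}\neq1/2$, two separately fed branches already suffice. This includes the flipped configurations, for which \cite[Theorems~6 and~7]{ANB} use three branches and power constraints.
\end{remark}

\begin{theorem}[Capacity, continuity and super-activation]\label{thm:cap}
\leavevmode
\begin{enumerate}
\item Whenever Theorem~\ref{thm:main}, \ref{thm:sep} or \ref{thm:orth} asserts non-symmetrizability, $C_d$ is positive and given by \eqref{eq:cap}.
\item Fix all alphabets, with $L>N$, and fix $K\geq N$. Then $C_d(\CI)$ is continuous on the set of all $K$-tuples of nonsingular branches. For each $\sigma>0$ it is bounded away from zero on those tuples in which every $W_{i,s}$ has $L$-th singular value at least $\sigma$.
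\item For all $L,N\geq2$ there are $K^*$ nonsingular branches with $C_d(\CI)>0$ such that each single branch, and the composite of the first $K^*-1$ branches, has $C_r=0$. The same holds for $\CO$ with $N$ in place of $K^*$.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec:proofs}
\subsection{Proofs of the Results in Subsection~\ref{sub:ind}}
A nonempty finite family of nonzero vectors is \emph{connected} if it cannot be partitioned into two nonempty subfamilies whose spans intersect only in $0$. For a nonempty set $B$ of cells put
\[
d_i(B):=\dim\linspan\{v_i(e):e\in B\},\qquad r(B):=\dim\linspan\{v(e):e\in B\}.
\]
We use the splitting theorem in the following form. The case $|B|=1$ is immediate.

\begin{lemma}[Lovitz and Petrov {\cite[Theorem~4]{LP}}]\label{lem:LP}
Let $K\geq2$. If the family $(v(e))_{e\in B}$ of product tensors is connected, then $\sum_{i=1}^K(d_i(B)-1)\leq r(B)-1$.
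\end{lemma}

Given a symmetrizer $U$ of $\CI$ and a set $B$ of cells, define
\[
T_B(x,x'):=\sum_{s:\,(x,s)\in B}u(s|x')\,v(x,s).
\]
This expression is additive over disjoint unions of sets $B$. Its terms are nonnegative multiples of probability vectors, so it vanishes only if all its coefficients vanish. Equation \eqref{eq:sym} says that $T_{\cX\times\cS}$ is symmetric in $x,x'$. For $x\neq x'$, the cells that occur in this equation form the set
\[
E(x,x'):=\big(\{x\}\times\supp u(\cdot|x')\big)\cup\big(\{x'\}\times\supp u(\cdot|x)\big).
\]
An \emph{atom} of the pair $\{x,x'\}$ is a minimal nonempty set $C\subset E(x,x')$ with $T_C(x,x')=T_C(x',x)$. By additivity, every subset of $E(x,x')$ that satisfies this equality is a disjoint union of atoms.

\begin{lemma}\label{lem:atom}
Let $K\geq2$. An atom $C$ of $\{x,x'\}$ meets both rows $x$ and $x'$, and any two of its cells have distance at most $|C|-2$. In particular, $|C|\geq\Delta+2$.
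\end{lemma}
\begin{proof}
Every cell of $C$ has a positive coefficient. So $T_C(x,x')=T_C(x',x)\neq0$, and $C$ meets both rows. Suppose that $C$ is partitioned into nonempty sets $C_1,C_2$ whose vectors $v(e)$ have spans intersecting only in $0$. The vector
\begin{equation}\label{eq:split}
T_{C_1}(x,x')-T_{C_1}(x',x)=T_{C_2}(x',x)-T_{C_2}(x,x')
\end{equation}
lies in both spans and hence vanishes, contrary to minimality. Thus $(v(e))_{e\in C}$ is connected. It is also linearly dependent, so Lemma~\ref{lem:LP} gives $\sum_i(d_i(C)-1)\leq|C|-2$. Distinct probability vectors are not proportional. Therefore $d_i(C)\geq2$ for each branch $i$ in which two cells of $C$ differ.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U$ be a symmetrizer, and note that $K\geq N\geq2$. Call a set $B$ of cells \emph{balanced} if $T_B(x,x')=T_B(x',x)$ for \emph{all} $x,x'\in\cX$. The whole array is balanced. Fix a partition of it into nonempty balanced sets, called \emph{blocks}, with as many blocks as possible. Let $\cX_B$ be the set of rows that meet the block $B$.

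\emph{Step 1: every block satisfies}
\begin{equation}\label{eq:block}
\sum_{i=1}^K\big(d_i(B)-1\big)\leq|B|-|\cX_B| .
\end{equation}
The family $(v(e))_{e\in B}$ is connected. Otherwise \eqref{eq:split}, applied to every pair $x,x'$, would show that both parts of a splitting are balanced, and the partition could be refined.

Form a graph on $\cX_B$ by joining $x\neq x'$ when $T_B(x,x')\neq0$. This graph is connected. To see this, suppose that $\cX_B$ is partitioned into nonempty sets $\cX_1,\cX_2$ with no edge between them. Let $B_j$ consist of the cells of $B$ in the rows $\cX_j$. Then $T_{B_j}(x,x')$ equals $T_B(x,x')$ if both $x,x'\in\cX_j$, and is zero otherwise. So $B_1$ and $B_2$ are balanced, which again contradicts maximality.

Each edge $\{x,x'\}$ gives the linear relation $T_B(x,x')-T_B(x',x)=0$ among the vectors $v(e)$, $e\in B$. Its coefficient vector in $\mathbb R^B$ is supported in the rows $x$ and $x'$ and is nonzero in both. The coefficient vectors belonging to the edges of a spanning tree are linearly independent. Indeed, in a nontrivial linear combination the edges used form a nonempty forest, and in the row of a leaf of this forest exactly one edge contributes. Hence $r(B)\leq|B|-(|\cX_B|-1)$, and Lemma~\ref{lem:LP} gives \eqref{eq:block}.

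\emph{Step 2: a global inequality.} Call a state $s$ \emph{used} if $u(s|x)>0$ for some $x$. Let $c$ be the least number of blocks that meet the column of a used state. Clearly $1\leq c\leq L$.

Every row $x'$ meets at least $c$ blocks. To prove this, choose $s$ with $u(s|x')>0$. If a block $B$ contains a cell $(x,s)$, then $T_B(x',x)=T_B(x,x')\neq0$, so $B$ meets row $x'$. Thus every block that meets column $s$ also meets row $x'$. It follows that $c\leq N$ and that $\sum_B|\cX_B|\geq Lc$. Summing \eqref{eq:block} over all blocks, we obtain
\[
D:=\sum_B\sum_{i=1}^K\big(d_i(B)-1\big)\leq LN-Lc .
\]
Now take a column $s$ that meets exactly $c$ blocks, in $k_1,\ldots,k_c$ cells, so that $k_1+\ldots+k_c=L$. For each $i$ the vectors $v_i(x,s)$, $x\in\cX$, are linearly independent. Hence the $j$-th of these blocks has $d_i\geq k_j$ for all $i$. All other blocks contribute nonnegative terms to $D$. Therefore
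\begin{equation}\label{eq:key}
K(L-c)\leq D\leq L(N-c).
\end{equation}

\emph{Step 3: part 1).} Let $L>N$. Since $K\geq N$ and $c\leq L$, inequality \eqref{eq:key} gives $N(L-c)\leq L(N-c)$. This means $Lc\leq Nc$, a contradiction.

\emph{Step 4: parts 2) and 4).} In both cases $L\leq N$ and $K>L(N-L+1)$. If $c\leq L-1$, then \eqref{eq:key} would give
\[
K\leq L+\frac{L(N-L)}{L-c}\leq L(N-L+1).
\]
So $c=L$ and $D\leq L(N-L)$. Let $I$ be the set of branches $i$ with $d_i(B)=1$ for all blocks $B$. Then $|I|\geq K-D\geq K-L(N-L)$, and $v_I$ is constant on each block. Adding up the entries of $T_B(x,x')=T_B(x',x)$ yields
\[
\sum_{s:\,(x,s)\in B}u(s|x')=\sum_{s:\,(x',s)\in B}u(s|x).
\]
Summation over the blocks on which $v_I=p$ gives \eqref{eq:triv}. If $L=N$, then $I=[K]$.

\emph{Step 5: part 3).} Let $\Delta\geq N-1$ and $x\neq x'$. If a block $B$ meets $E(x,x')$, then $B\cap E(x,x')$ contains an atom. By Lemma~\ref{lem:atom} it has at least $N+1$ cells. Since $|E(x,x')|\leq2N$, the set $E(x,x')$ lies in a single block $B(x,x')$. Moreover, $|E(x,x')|\geq N+1$ shows that the supports of $u(\cdot|x)$ and $u(\cdot|x')$ intersect.

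For distinct $x,x',x''$, pick $s$ in the supports of both $u(\cdot|x')$ and $u(\cdot|x'')$. The cell $(x,s)$ lies in $E(x,x')$ and in $E(x,x'')$, so $B(x,x')=B(x,x'')$. Hence all the sets $E(x,x')$ lie in one block $B^*$.

Finally, fix $x_1\neq x_2$ and a state $s$ in the supports of both $u(\cdot|x_1)$ and $u(\cdot|x_2)$. Each $x$ differs from at least one of $x_1,x_2$, so $(x,s)\in B^*$. Thus $c=1$, and \eqref{eq:key} reads $K(L-1)\leq L(N-1)$. This contradicts $K\geq K^*$.
\end{proof}

The counterexamples rest on partial fractions. They are related in spirit to Derksen's examples for the sharpness of Kruskal's inequality \cite{Der}.

\begin{lemma}\label{lem:alpha}
For each $m\geq1$ there are nonzero real numbers $\alpha^m_{k,s}$, $k\in[m-1]$, $s\in[m]$, pairwise distinct for each fixed $k$, with the following property. For all $T\subset[m-1]$ and all vectors or matrices $a_k,b_k$,
\[
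\frac1m\sum_{s=1}^m\bigotimes_{k\in T}\big(a_k+\alpha^m_{k,s}b_k\big)=\bigotimes_{k\in T}a_k .
\]
\end{lemma}
\begin{proof}
Let $P(t):=\prod_{s=1}^m(t-s)$. By Rolle's theorem its derivative has distinct zeros $\tau_k\in(k,k+1)$, $k\in[m-1]$. Put $\alpha^m_{k,s}:=1/(\tau_k-s)$. Then $\sum_s\alpha^m_{k,s}=P'(\tau_k)/P(\tau_k)=0$. For nonempty $T'$, the function $\prod_{k\in T'}(\tau_k-t)^{-1}$ is a linear combination of the functions $(\tau_k-t)^{-1}$, $k\in T'$. Hence $\sum_s\prod_{k\in T'}\alpha^m_{k,s}=0$. Expanding the tensor product proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Identify $\cX$ and all $\cY_i$ with $\mathbb Z_L$. Below, $\eps>0$ is sufficiently small.

1) Let $\cS=[N]$, let $\pi$ be the uniform distribution on $\mathbb Z_L$, and put $x_i:=i\bmod L$ and $I_x:=\{i\in[K]:x_i\neq x\}$. Since $K(L-1)\leq L(N-1)$,
\[
|I_x|\leq K-\lfloor K/L\rfloor=\lceil K(L-1)/L\rceil\leq N-1 .
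\]
Define
\[
v_i(x,s):=\begin{cases}\pi&\text{if }x=x_i,\\
\pi+\eps\,\alpha^N_{k,s}\,(\delta_x-\delta_{x_i})&\text{if $i$ is the $k$-th element of }I_x.\end{cases}
\]
These are probability vectors. For fixed $i$, the vector $\pi$ and the vectors $\delta_x-\delta_{x_i}$, $x\neq x_i$, form a basis of $\mathbb R^{L}$, and the coefficients $\alpha^N_{k,s}$ are nonzero. So every branch is nonsingular, and $v_i(x,s)\neq v_i(x',s')$ whenever $x\neq x'$. Thus $\Delta=K$. The matrices $W_{i,s}$, $s\in\cS$, are distinct because the $\alpha^N_{k,s}$ are. By Lemma~\ref{lem:alpha}, $\frac1N\sum_sv(x,s)=\pi^{\otimes K}$ for every $x$. Hence $C_r(\CI)=0$.

2) Partition $\cS$ into sets $\cS_z$, $z\in\mathbb Z_L$, of sizes $N_z\geq\lfloor N/L\rfloor$, and number the states in $\cS_z$ by $1,\ldots,N_z$. For each unordered pair $x,z$, with $x=z$ allowed, choose a distribution $p_{xz}=p_{zx}$ of full support. Choose these distributions pairwise distinct, with $p_{xz}$ so close to $\delta_{x+z}$ that $(p_{xz})_{x}$ is linearly independent for each $z$. For $x\neq z$ choose sets $I_{xz}\subset[K]$ with $|I_{xz}|=N_z-1$ and $I_{xz}\cap I_{zx}=\emptyset$. This is possible as $K\geq N$. Let $I_{xx}:=\emptyset$. For the $j$-th state $s$ of $\cS_z$ put
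\[
v_i(x,s):=\begin{cases}p_{xz}+\eps\,\alpha^{N_z}_{k,j}\,(\delta_0-\delta_1)&\text{if $i$ is the $k$-th element of }I_{xz},\\ p_{xz}&\text{if }i\notin I_{xz}.\end{cases}
\]
For small $\eps$ the branches are nonsingular. Let $u(\cdot|z)$ be uniform on $\cS_z$. By Lemma~\ref{lem:alpha}, $\sum_su(s|z)v(x,s)=p_{xz}^{\otimes K}$. This is symmetric in $x,z$, so $U$ is a symmetrizer.

Let $x\neq x'$, $s\in\cS_z$ and $s'\in\cS_{z'}$. If $p_{xz}\neq p_{x'z'}$, then $(x,s)$ and $(x',s')$ have distance $K$ for small $\eps$. Otherwise $z=x'$ and $z'=x$, and the two cells differ exactly in the branches $I_{xx'}\cup I_{x'x}$. Therefore $\Delta=\min_{x\neq x'}(N_x+N_{x'}-2)$, which gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
1) Let $U$ be a symmetrizer. For each unordered pair $\{x,x'\}$ of distinct inputs, fix a partition of $E(x,x')$ into atoms. An atom has at most $2N$ cells, so by Lemma~\ref{lem:atom} its cells are within distance $2N-2<K$ of each other. Two distinct cells in one column have distance $K$, because the branches are input-separating. Hence an atom has at most one cell in each column. It therefore has at most $N$ cells, and these are within distance $N-2$ of each other.

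Fix $x'$ and $s$ with $u(s|x')>0$. For $x\neq x'$, let $R(x)$ be the set of states $t$ such that $(x',t)$ lies in the same atom of $\{x,x'\}$ as $(x,s)$. Then $s\notin R(x)$. If $t\in R(x)\cap R(x'')$ with $x\neq x''$, then the triangle inequality through $(x',t)$ gives $d((x,s),(x'',s))\leq2N-4<K$, which is impossible. So the sets $R(x)$ are disjoint, and
\begin{equation}\label{eq:R}
\sum_{x\neq x'}|R(x)|\leq N-1 .
\end{equation}
For an atom $C$ of $\{x,x'\}$, let $\mu(C)$ be the sum of the entries of $T_C(x,x')=T_C(x',x)$. Multiply \eqref{eq:R} by $u(s|x')$ and sum over $s$ and $x'$. In the resulting sum, the ordered pair $(x,x')$ counts the cells of $C$ in row $x'$ with weight $\mu(C)$. The pair $(x',x)$ counts those in row $x$ with the same weight. Thus
\[
\sum_{\{x,x'\}}\sum_C\mu(C)\,|C|\leq L(N-1),\qquad\text{while}\qquad\sum_{\{x,x'\}}\sum_C\mu(C)=\frac{L(L-1)}2 .
\]
Some atom therefore has $|C|\leq2(N-1)/(L-1)$. Lemma~\ref{lem:atom} gives $\Delta\leq|C|-2\leq2(N-L)/(L-1)$.

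2) Let
\[
f(t):=t+\frac1{4N}\sum_{k=1}^{N-1}\frac1{t-k},\qquad Q(t):=\prod_{k=1}^{N-1}(t-k).
\]
At every half-integer, $f'\geq1-(N-1)/N>0$, whereas $f'\to-\infty$ at each pole. So $f'$ has a zero in each of the intervals $(k-\frac12,k)$ and $(k,k+\frac12)$, $k\in[N-1]$. Call these zeros $\tau_1,\ldots,\tau_{2N-2}$.

Choose distinct numbers $\gamma_x$, $x\in\cX$, larger than the values of $f$ at all $\tau_i$ and at $\frac12,\frac32,\ldots,N-\frac12$. The equation $f(t)=\gamma_x$ has a solution in each interval $(k,k+\frac12)$, $k\in[N-1]$, and one in $(N-\frac12,\infty)$. These solutions $t_{x,1},\ldots,t_{x,N}$ are all the zeros of the polynomial $(f-\gamma_x)Q$, which has degree $N$. Taking its logarithmic derivative at $\tau_i$ gives
\[
\sum_{s=1}^N\frac1{\tau_i-t_{x,s}}=\frac{f'(\tau_i)}{f(\tau_i)-\gamma_x}+\frac{Q'(\tau_i)}{Q(\tau_i)}=\frac{Q'(\tau_i)}{Q(\tau_i)},
\]
which does not depend on $x$. By partial fractions, $\sum_s\prod_{i\in T}(\tau_i-t_{x,s})^{-1}$ is independent of $x$ for every $T\subset[2N-2]$. For $i\in[K]$ and small $\eps>0$ define
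\[
v_i(x,s):=\frac{\delta_0+\delta_1}2+\frac{\eps}{\tau_i-t_{x,s}}\,(\delta_0-\delta_1).
\]
The $LN$ numbers $t_{x,s}$ are distinct, so the branches are input-separating and $\Delta=K$. Expanding the tensor product shows that $\frac1N\sum_sv(x,s)$ is independent of $x$. Hence $C_r(\CI)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Label inputs and outputs by $\pm1$. The law of the outputs $(Y_1,Y_2)$ is determined by $\mathbb E(Y_1,Y_2)$ and $\mathbb E\,Y_1Y_2$. On input $x$ in state $s$, the first of these equals $xa_s$ and the second does not depend on $x$. For a symmetrizer, comparing first moments gives $\sum_s(u(s|1)+u(s|{-1}))a_s=0$, so the origin is in the convex hull. Conversely, if $\sum_sq(s)a_s=0$ with $q\in\cP(\cS)$, then $\sum_sq(s)v(x,s)$ is independent of $x$. Then $\CI$ is symmetrizable and $C_r=0$.
\end{proof}

\subsection{Proofs of the Results in Subsection~\ref{sub:orth}}
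The next lemma is proved by the substitution method of algebraic complexity theory, see \cite{BCS}.

\begin{lemma}\label{lem:rank}
Let $M=\sum_{s=1}^m\lambda_s\bigotimes_{i=1}^KA_{i,s}$ be nonzero, where $\lambda_s\in\mathbb R$ and all $A_{i,s}$ are real matrices of rank at least $2$, of a format that depends only on $i$. Then $\rank M\geq2^{K-m+1}$.
\end{lemma}
\begin{proof}
We use induction on $K$, for all $m$ at once. For $K=0$, $M$ is a nonzero scalar and the claim holds. For $K\geq1$ write $M=\sum_sA_s\otimes B_s$, where $A_s:=A_{1,s}$. Put $\Phi(Z):=\sum_s\langle A_s,Z\rangle B_s$, with the entrywise scalar product. For vectors $g,h$ we have $\Phi(gh^{\mathsf T})=(g^{\mathsf T}\otimes Id)M(h\otimes Id)$, so $\rank\Phi(gh^{\mathsf T})\leq\rank M$.

Suppose first that there are $g,h$ with $g^{\mathsf T}A_1h=0$ and $\Phi(gh^{\mathsf T})\neq0$. Then $m\geq2$, and $\Phi(gh^{\mathsf T})$ is a nonzero combination of $m-1$ products with $K-1$ factors each. By induction its rank is at least $2^{K-m+1}$.

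Otherwise $\Phi$ vanishes on all $gh^{\mathsf T}$ with $g^{\mathsf T}A_1h=0$. These matrices span the hyperplane $A_1^\perp$. To check this, change bases so that $A_1=\sum_{j\leq\rho}e_je_j^{\mathsf T}$. Then take all matrix units other than $e_je_j^{\mathsf T}$ with $j\leq\rho$, together with $(e_j+e_k)(e_j-e_k)^{\mathsf T}$ for $j<k\leq\rho$. It follows that $\Phi(Z)=\langle A_1,Z\rangle M'$, where $M':=\Phi(Z_0)$ for any $Z_0$ with $\langle A_1,Z_0\rangle=1$. This says that $M=A_1\otimes M'$. Here $M'$ is a nonzero combination of $m$ products with $K-1$ factors each, so $\rank M\geq2\cdot2^{K-m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
1) Write $W_s:=\bigotimes_iW_{i,s}$, and let $x,x'$ range over tuples of inputs. Suppose that $U$ is a symmetrizer. Let $V\subset\mathbb R^{\cS}$ be the span of the vectors $u(\cdot|x)$, and let $r:=\dim V=\rank U\geq1$. For $q=\sum_{x'}\lambda(x')u(\cdot|x')\in V$ put $M_q:=\sum_sq(s)W_s$. By \eqref{eq:sym},
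\[
M_q\delta_x=\sum_su(s|x)\Big(\sum_{x'}\lambda(x')W_s\delta_{x'}\Big).
\]
Thus $M_q=GU$ for some matrix $G$, and $\rank M_q\leq r$.

Take a basis of $V$ in reduced echelon form. Each of its vectors has at most $N-r+1$ nonzero entries. Since $V$ contains a probability vector, some basis vector $q$ has $\sum_sq(s)\neq0$. Every column of $M_q$ sums to this number, so $M_q\neq0$. Lemma~\ref{lem:rank} now gives
\[
\rank M_q\geq2^{K-N+r}\geq2^r>r,
\]
a contradiction.

2) Let $J$ be the $L\times L$ matrix with all entries $1/L$, and put $W_{i,s}:=J+\eps\,\alpha^N_{i,s}(Id-J)$ for $i\in[K]$. For small $\eps>0$ this is an $L$-ary symmetric channel. Its eigenvalues are $1$ and $\eps\,\alpha^N_{i,s}\neq0$, so it has rank $L$. By Lemma~\ref{lem:alpha}, $\frac1N\sum_s\bigotimes_iW_{i,s}=J^{\otimes K}$. Hence $C_r(\CO)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Part 1) follows from the facts recalled in Section~\ref{sec:codes}.

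For part 2), Theorem~\ref{thm:main} gives $C_d=C_r>0$ on the whole set of nonsingular tuples. The right-hand side of \eqref{eq:cap} is continuous in the channel, since mutual information is uniformly continuous on the compact set of its arguments. The tuples whose $L$-th singular values are all at least $\sigma$ form a compact set. If this set is nonempty, $C_d$ attains a positive minimum on it.

For part 3), take the $K^*-1$ branches constructed for part 1) of Theorem~\ref{thm:opt}. Under uniformly distributed states, their joint output is independent of the input. The same then holds for each single branch. Append a copy of the first branch. The new composite has $K^*$ nonsingular branches and $\Delta=K^*\geq N$, so Theorem~\ref{thm:main} gives $C_d(\CI)>0$. For $\CO$, argue in the same way with the two parts of Theorem~\ref{thm:orth}.
\end{proof}

\section{Discussion and Conclusion}\label{sec:disc}
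The three antennas of \cite{ANB} are the value at $L=N=2$ of the threshold $N+\lfloor(N-1)/(L-1)\rfloor$ for nonsingular branches. The threshold decreases from $2N-1$ to $N$ as the input alphabet grows. Once the sender has more symbols than the jammer has states, the exceptional channels disappear, and the deterministic capacity is positive and continuous on all nonsingular tuples of at least $N$ branches. A sender who can feed the branches separately reaches the threshold $N$ with binary inputs already, provided no channel matrix has rank one. These are worst-case statements, and a particular system may need far fewer branches.

Two questions remain. First, for $3\leq L<N$ we have not determined the weakest condition on the cross distance. With $K^*$ nonsingular branches, $\Delta\geq N-1$ suffices. With $2N-1$ branches, $\Delta>2(N-L)/(L-1)$ suffices. In the other direction, $\Delta\geq2\lfloor N/L\rfloor-2$ suffices for no number of branches. Second, the lower bound on the capacity in Theorem~\ref{thm:cap} comes from compactness. An explicit bound in terms of the singular values would be needed to dimension a system for a prescribed rate.

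\end{document}
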